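# A Short Proof of Topology Reconstruction for Binary Multicast Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duffield, Horowitz, Lo Presti and Towsley showed that greedy pairing of receivers reconstructs a binary multicast tree from any estimable, increasing path characteristic. This paper gives a simpler proof under the same hypotheses, including partially ordered values and arbitrary ties. We split the tree at its top branch point and observe that the two sides cannot be joined while a third node remains. The same lemma gives strong consistency of the estimator built from measurements, provided that the estimated scores converge almost surely, strict inequalities between true scores survive small perturbations, and the source has one child. The original consistency statement omits these three conditions; we show by example that none can simply be dropped.

## 1 Introduction and Motivation

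Copies of a multicast packet share their losses and delays until their routes diverge. Measurements at two receivers therefore indicate how far their routes run together. This suggests a way to recover the tree: pair the two nodes that share the most, replace them by a parent, and repeat.

Ratnasamy and McCanne [10] proposed this procedure for loss measurements, and it is analyzed in that setting in [6]. Duffield, Horowitz, Lo Presti and Towsley [5] extended it to every path characteristic that is *estimable* and *increasing*. Their main result is that the procedure reconstructs any binary tree (Theorem 1 of [5]), from which they deduce a consistency statement (Theorem 2 of [5]). Related algorithms appear in [3, 8, 9].

The proof in [5] and the short proof of Ni and Tatikonda [9] both work upward from the receivers. Given a pair that are not siblings, they use the structure of the remaining tree to locate a better pair. We instead use induction from the top, and examine only the step that first joins the two sides of the tree. At that step *any* third node supplies a better pair, so nothing has to be located.

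Several ingredients are known. Our hypothesis on scores is a version, for internal nodes as well as leaves, of condition (25) in [9] and of the tight clustering condition in [7]. The principle that a well separated cluster is completed before it merges with anything else appears in [2, 4]. Restricting a run to part of its input is a form of the locality property studied in [1]. Our contribution is to arrange these ideas as one short induction. We have not seen this arrangement elsewhere, although an argument so elementary may be folklore.

Section 2 contains the framework and the complete proofs. Section 3 checks the conditions for consistency in the loss and delay covariance models, and Section 4 shows what fails without them. Section 5 compares the proof with its predecessors, and Section 6 concludes.

## 2 Framework for Topology Inference

We recall the definitions of [5], but use none of its results.

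**Tree Model.** Let $\mathcal T=(V,L)$ be a finite tree with root $0$ and leaf set $R$, the receivers, where $|R|\ge2$. The tree is *binary*: the root has one or two children, and every other node outside $R$ has two. Let $b$ be the top branch point, that is, the root if it has two children and the root's child otherwise.

Write $j\prec k$ if $j$ is a proper descendant of $k$, and $a(j,k)$ for the lowest common ancestor of $j$ and $k$. Two distinct nodes are *unrelated* if neither descends from the other. The subtree rooted at $v$ is $\mathcal T(v)$, and its receiver set is $R(v)$.

Trees are compared up to renaming of the nodes outside $R$. We name each branch point by the set of its two children. The name of $v\preceq b$ is then a nested pairing of receivers that spells out all of $\mathcal T(v)$.

**Tree Marks.** A probe acquires an independent random mark in a set $\mathcal X$ on each link. Marks along a path are composed by an associative, commutative operation $\otimes$ with identity $z$. The link laws $\omega$ belong to a family $\Omega$ closed under the corresponding convolution. Let $\omega_{\boldsymbol p}$ be the law of the mark of a path $\boldsymbol p$, and let $\boldsymbol p(v)$ be the path from the root to $v$. The empty path $\boldsymbol p(0)$ has law $\delta_z$.

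**Mark Aggregation.** Receiver $r$ observes the mark $\widetilde x_r$ of $\boldsymbol p(r)$. A second operation $\oplus$, over which $\otimes$ distributes, extends the observations to every nested pairing of receivers:
$$\widetilde x_{\{j,k\}}=\widetilde x_j\oplus\widetilde x_k .$$
Let $\widetilde\omega_{j,k}$ be the joint law of $(\widetilde x_j,\widetilde x_k)$. We always list the members of a pair in a fixed order, say by smallest receiver label, so no symmetry assumption is needed.

**Deterministic Reconstruction of Binary Trees.** A characteristic is a map $\phi$ from $\Omega\cup\{\delta_z\}$ to a partially ordered set $\mathcal Q$. Put $g(v)=\phi(\omega_{\boldsymbol p(v)})$.

**Definition 1** *(i) $\phi$ is **estimable** if there is a function $\Phi$ such that, for every choice of link laws in $\Omega$ and all unrelated $j,k\in V$,*
$$\Phi_{j,k}:=\Phi(\widetilde\omega_{j,k})=g(a(j,k)).$$
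*(ii) $\phi$ is **increasing** if $\phi(\delta_z)=0\in\mathcal Q$ and, for every such choice, $\phi(\omega_{\boldsymbol p})<\phi(\omega_{\boldsymbol q})$ whenever $\boldsymbol p$ is a proper, possibly empty, subpath of $\boldsymbol q$.*

In particular, (ii) gives $g(0)=0$, and $g(u)>g(v)$ whenever $u\prec v$.

> 1. Set $R':=R$, $V':=R$, $L':=\emptyset$.
> 2. While $|R'|>1$, repeat lines 3 and 4.
> 3. Select a pair $U=\{j,k\}\subseteq R'$ whose score $\Phi_{j,k}$ is maximal.
> 4. Add $U$ to $V'$, add $(U,j)$ and $(U,k)$ to $L'$, and replace $j,k$ by $U$ in $R'$.
> 5. If the last pair selected has $\Phi_{j,k}>0$, attach a root above the remaining node.
> 6. Output $(V',L')$.
>
> Figure 1: The algorithm DBT of [5].

In line 3, *maximal* means that no other pair in $R'$ has a strictly larger score. Any such pair may be selected.

The loop makes sense for any score $s(j,k)$ that depends only on the unordered pair $\{j,k\}$ and takes values in a partially ordered set. It can also start from any nonempty set of receivers. A *run* is a sequence of permitted selections, and it is *complete* when $|R'|=1$. The members of $R'$ are always built from disjoint sets of receivers, so those that are nodes of $\mathcal T$ are pairwise unrelated.

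**Lemma 1** *Suppose that, for all pairwise unrelated $j,k,\ell\in V$,*
$$a(j,\ell)\prec a(j,k)\quad\Longrightarrow\quad s(j,\ell)>s(j,k). \tag{1}$$
*Then for each $v\preceq b$, every run started from $R(v)$ forms only nodes of $\mathcal T(v)$ and, if complete, ends with $R'=\{v\}$.*

**Proof of Lemma 1:** We use induction on $|R(v)|$, the case of a receiver being trivial. Let $v=\{h,h^*\}$. Until it first joins a node built from $R(h)$ to one built from $R(h^*)$, the run interleaves a run from $R(h)$ with a run from $R(h^*)$, because a pair that is maximal overall is maximal on its own side. By induction, all nodes formed so far lie in $\mathcal T(h)$ or $\mathcal T(h^*)$.

The run cannot finish without joining the two sides. Suppose it first does so by selecting $j\preceq h$ and $k\preceq h^*$. If $R'$ had a third member $\ell$, say with $\ell\preceq h$, then
$$a(j,\ell)\preceq h\prec v=a(j,k),$$
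and (1) would contradict maximality. So $R'=\{j,k\}$. Both smaller runs are thus complete, and induction gives $j=h$ and $k=h^*$. The selection forms $v$ and ends the run. ∎

**Theorem 1** *If $\mathcal T$ is binary and $\phi$ is estimable and increasing, then DBT outputs $\mathcal T$, however the choices in line 3 are made.*

**Proof of Theorem 1:** By Definition 1, the scores $\Phi_{j,k}=g(a(j,k))$ satisfy (1). By Lemma 1 the loop ends with the node $b$, so it has built $\mathcal T(b)$. The last score is $g(b)$, which is $0$ if $b$ is the root and positive otherwise. Hence line 5 attaches a root exactly when one is missing. ∎

**Reconstruction of Binary Trees from Measurements.** Now send $n$ independent probes, and let $\Phi^{(n)}_{j,k}$ be $\Phi$ evaluated at the empirical law of $(\widetilde x_j,\widetilde x_k)$. The algorithm BT is DBT with these scores. Its output is $\mathcal T^{(n)}$. Give $\mathcal Q$ a topology, and consider two conditions.

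**(A)** For all unrelated $j,k\in V$, $\Phi^{(n)}_{j,k}\to\Phi_{j,k}$ almost surely.

**(B)** Whenever $u\prec v$ and $u\notin R$, the point $(g(u),g(v))$ is interior to $\{(q,q'):q>q'\}$.

Condition (B) is automatic for real scores. Condition (A) holds if $\mathcal X$ is a separable metric space and $\Phi$ is weakly continuous at the true laws, since on such a space the empirical laws of an i.i.d. sample converge weakly almost surely [11]. The proof of consistency in [5] uses both conditions, although its stated continuity hypothesis concerns only $\phi$.

**Theorem 2** *Assume the conditions of Theorem 1, together with (A) and (B). With probability 1, for all sufficiently large $n$, the loop of BT builds $\mathcal T(b)$, however the choices in line 3 are made. If the root has one child, then with probability 1, $\mathcal T^{(n)}=\mathcal T$ for all sufficiently large $n$, and so $\mathsf P[\mathcal T^{(n)}\ne\mathcal T]\to0$.*

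**Proof of Theorem 2:** Condition (1) is a finite list of strict inequalities, all satisfied by the true scores. By (A) and (B), almost surely the estimated scores eventually satisfy them too, and Lemma 1 applies. If the root has one child, add to the list the inequality $\Phi_{j,k}>0$ for the children $j,k$ of $b$. Then line 5 is eventually correct as well. The last assertion follows by bounded convergence. ∎

## 3 Instances of Topology Inference

The following two instances come from [5]. Their scores are real or extended real, so (B) holds.

### 3.1 Loss-Based Inference

Take $\mathcal X=\{0,1\}$, $\otimes=\min$ and $\oplus=\max$, where $1$ denotes transmission. For a law with transmission probability $\alpha$, put $\phi=-\log\alpha$. This is increasing when every link has $0<\alpha<1$. Define
$$\Phi_{j,k}=\log\frac{\mathsf P[\widetilde x_j=\widetilde x_k=1]}{\mathsf P[\widetilde x_j=1]\,\mathsf P[\widetilde x_k=1]}. \tag{2}$$
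The events $\widetilde x_j=1$ and $\widetilde x_k=1$ both require the probe to reach $a(j,k)$, and given that it does they are independent. Hence (2) equals $g(a(j,k))$. The three probabilities are positive, so the strong law of large numbers gives (A).

### 3.2 Delay Covariance-Based Inference

Take $\mathcal X=\mathbb R_+$, with $\otimes$ the sum and $\oplus$ the mean of two delays. Let $\phi$ be the variance, which is increasing when link variances are finite and positive. The aggregates $\widetilde x_j$ and $\widetilde x_k$ each equal the delay to $a(j,k)$ plus a remainder, and these three terms are independent. Thus $\Phi_{j,k}=\mathsf{Cov}(\widetilde x_j,\widetilde x_k)=g(a(j,k))$. The strong law again gives (A), even though covariance is not weakly continuous.

## 4 Misclassification Analysis

Theorem 2 of [5] asserts consistency without (A), (B), or any restriction on the root. In that generality it is false. Each example below has an estimable, increasing, weakly continuous $\phi$, and violates just one of our three conditions.

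**A Root with Two Children.** In the loss model, attach two receivers directly to the root, each with $\alpha=1/2$. Apart from an event of vanishing probability, the estimated score is positive exactly when the sample covariance of two independent fair bits is positive. By the central limit theorem, this has probability tending to $1/2$. Line 5 then adds a link that does not exist.

For real scores, a threshold repairs this. Suppose that $\varepsilon_n\to0$, and that almost surely $|\Phi^{(n)}_{j,k}-\Phi_{j,k}|\le\varepsilon_n$ for all large $n$, where $j,k$ are the children of $b$. The test $\Phi^{(n)}_{j,k}>\varepsilon_n$ eventually fails if $g(b)=0$ and eventually succeeds if $g(b)>0$. With this test in line 5, the conclusion $\mathcal T^{(n)}=\mathcal T$ of Theorem 2 holds for either kind of root. For loss, $\varepsilon_n=n^{-1/3}$ works, by the law of the iterated logarithm and the smoothness of (2).

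**Failure of (A).** Restrict the loss model to $\alpha\in\{e^{-1},e^{-2},\dots\}$, and reset $\Phi$ to $0$ at every law whose masses are all rational. At a true law the ratio in (2) is $e^m$ for an integer $m\ge0$, which is rational only when $m=0$. So Definition 1 still holds. But every empirical score is now $0$, and BT is wrong for all $n$ on any tree whose root has one child.

**Failure of (B).** Run two independent loss processes, and order the resulting score vectors coordinatewise. Let $\Omega$ allow $\alpha\in(0,1)$ in the first coordinate and $\alpha\in(0,1]$ in the second. Use the tree with links $(0,1)$, $(1,2)$, $(1,3)$, $(3,4)$, $(3,5)$. Set every transmission probability to $1/2$, except that $(1,3)$ is lossless in the second coordinate.

Let $y_r$ be the second coordinate of the mark at receiver $r$, and let $D_n$ be the second coordinate of $\Phi^{(n)}_{2,4}-\Phi^{(n)}_{4,5}$. Expanding (2) shows that, to first order, $D_n$ is the sample mean of
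$$4(y_2-y_5)(2y_4-1).$$
This variable has mean zero and positive variance, so $\mathsf P[D_n>0]\to1/2$. When $D_n>0$, a maximal pair whose score is at least that of $\{2,4\}$ cannot be $\{4,5\}$. Line 3 therefore permits a wrong selection.

For scores in $\mathbb R^d$ with the coordinatewise order, the remedy is to use the sum of the coordinates. That sum is a real, estimable, increasing characteristic, so it satisfies (B). A pair that maximizes it is also maximal in the original order.

## 5 Proof Comparison

The proof in [5] maintains a forest of correct subtrees covering $R$ and considers the first wrong selection $\{j,k\}$. It shows that neither the true sibling of $j$ nor any ancestor of that sibling lies in $R'$. It then uses the covering to find two descendants of the sibling that form a better pair.

The proof of Lemma 1 in [9] uses induction on the number of receivers. Its first step rests on the fact that two leaves which are not siblings admit a third leaf meeting one of them lower in the tree. Its second step contracts the selected pair and verifies the hypothesis for the smaller instance. The argument of [4], which also handles non-binary hierarchies, uses induction over the merges and tracks how the current clusters sit relative to each true cluster.

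Our proof needs no preliminary fact about where a better pair can be found, and it contracts no tree. In their place it uses the observation that a maximal element of a set is maximal in any subset containing it. Condition (1) is then applied once, to an arbitrary third node. The earlier proofs are already short, so the saving is modest in length, but it removes their main combinatorial step.

For consistency, [5] matches runs of BT to runs of DBT while allowing tied pairs to be reordered. Here Lemma 1 applies directly to the estimated scores, as its counterpart does in [9], and ties need no discussion.

## 6 Conclusions

Greedy pairing treats the two sides of a binary tree separately and joins them last. Induction on this observation proves the reconstruction theorem of [5] under its original hypotheses. Under (A) and (B) it also proves consistency, for the unmodified algorithm when the root has one child and, for real scores, with a suitable vanishing threshold in either case. We have not treated the pruning procedure that [5] sketches for non-binary trees.

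## References

[1] M. Ackerman and S. Ben-David, "A Characterization of Linkage-Based Hierarchical Clustering", *Journal of Machine Learning Research*, Vol. 17, No. 231, pp. 1–17, 2016.

[2] M.-F. Balcan, A. Blum and S. Vempala, "A Discriminative Framework for Clustering via Similarity Functions", Proc. ACM STOC, 2008.

[3] R.M. Castro, M.J. Coates and R.D. Nowak, "Likelihood Based Hierarchical Clustering", *IEEE Trans. on Signal Processing*, Vol. 52, 2004.

[4] M. Dreveton, M. Grossglauser, D. Kuroda and P. Thiran, "Hierarchical Linkage Clustering Beyond Binary Trees and Ultrametrics", arXiv:2511.18056, 2025.

[5] N.G. Duffield, J. Horowitz, F. Lo Presti and D. Towsley, "Multicast Topology Inference from End-to-end Measurements", 2000.

[6] N.G. Duffield, J. Horowitz, F. Lo Presti and D. Towsley, "Multicast Topology Inference from Measured End-to-End Loss", *IEEE Trans. on Information Theory*, Vol. 48, No. 1, 2002.

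[7] B. Eriksson, G. Dasarathy, A. Singh and R. Nowak, "Active Clustering: Robust and Efficient Hierarchical Clustering using Adaptively Selected Similarities", arXiv:1102.3887, 2011.

[8] I. Gronau and S. Moran, "Neighbor Joining Algorithms for Inferring Phylogenies via LCA Distances", *Journal of Computational Biology*, Vol. 14, 2007.

[9] J. Ni and S. Tatikonda, "Network Tomography Based on Additive Metrics", arXiv:0809.0158, 2008.

[10] S. Ratnasamy and S. McCanne, "Inference of Multicast Routing Trees and Bottleneck Bandwidths using End-to-end Measurements", Proc. IEEE Infocom, 1999.

[11] V.S. Varadarajan, "On the Convergence of Sample Probability Distributions", *Sankhyā*, Vol. 19, pp. 23–26, 1958.
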